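\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\blue}{\mathsf{blue}}
\newcommand{\red}{\mathsf{red}}
\newcommand{\pass}{\mathsf{pass}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\off}{\mathsf{off}}
\newcommand{\lv}{\mathsf{lv}}
\newcommand{\DTS}{\textsc{DTS}}
\newcommand{\MTES}{\textsc{MTES}}
\newcommand{\MMTES}{\textsc{MmaxTES}}

\title{On Approximating Optimal Decision Trees\\ and Tree Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every training data set with $n$ examples is classified by a decision tree with fewer than $n$ cuts.
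We show that, unless P${}={}$NP, polynomial-time algorithms can guarantee little more, even if a very small tree exists.
For every $\eps>0$ it is NP-hard to distinguish data sets that are classified by a decision list of size $n^{\eps}$ from data sets on which every decision tree needs size $n^{1-\eps}$.
To our knowledge, only constant approximation factors were previously known to be NP-hard.
The reduction is deterministic and does not use the PCP theorem.

We derive three consequences.
First, decision trees are properly PAC learnable in polynomial time if and only if NP${}={}$RP.
This answers a question of Ehrenfeucht and Haussler from 1989 under the weakest possible assumption.
Second, for every fixed number of trees, minimum-size tree ensembles cannot be approximated within $n^{1-\eps}$ unless NP${}={}$RP.
Third, if the features are binary and examples of different classes differ in at most $\delta$ of them, then the best size that can be guaranteed in polynomial time is $s^{\Theta(\delta)}$ unless P${}={}$NP, where $s$ is the optimum.
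\end{abstract}

\section{Introduction}

Small decision trees and small tree ensembles are easy to inspect and, by Occam's razor, generalize well~\cite{BEHW87}.
Finding smallest ones is NP-hard~\cite{HR76,OS21}, and so exact algorithms have been studied in terms of parameters of the data.
In particular, Komusiewicz, Kunz, Sommer, and Sorge~\cite{KKSS23} compute a smallest decision tree in $(\delta Ds)^s\cdot\mathrm{poly}$ time and a smallest ensemble in similar time.
Here $s$ is the size of the solution, $D$ is the domain size, and $\delta$ is the largest number of features in which two examples of different classes differ.
They also show that the exponent cannot be reduced to $o(s)$ under the Exponential Time Hypothesis.

Exact optimality is more than the applications need, however.
A tree of size $s^2$ would often do, and Occam's razor applies even to trees of size $s^{100}\cdot n^{0.99}$, where $n$ is the number of examples.
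We thus ask whether any such guarantee can be achieved in polynomial time.

The known NP-hardness results leave almost the whole range open.
To our knowledge they cover only constant factors~\cite{HJLT96}; see \cite{Sie08,KST24a} for related input models.
If NP has no quasi-polynomial-time algorithms, then Hancock, Jiang, Li, and Tromp~\cite{HJLT96} also exclude factors of the form $2^{\log^{\gamma}s}$ with $\gamma<1$.
Larger factors have been excluded only under assumptions of a different kind, in work on a question of Ehrenfeucht and Haussler~\cite{EH89}.
These authors gave a PAC learner for decision trees that is \emph{proper}, meaning that it outputs a decision tree.
Its running time and its output size are quasi-polynomial.
They asked whether polynomial time is possible and, if not, whether at least the output can have polynomial size.
Alekhnovich et al.~\cite{ABFKP08} and Koch, Strassle, and Tan~\cite{KST24b} ruled out polynomial time under exponential-time and parameterized assumptions.
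The strongest of these results assumes that W[1] has no randomized fixed-parameter algorithms and covers even weak learning~\cite{KST24b}.
By Occam's razor, it excludes the approximation factor $n^{1-\eps}$ under the same assumption.
Vardi~\cite{Var26} recently excluded improper learning under a subexponential cryptographic assumption.
In these reductions the small trees have logarithmic depth, and such trees can be found in quasi-polynomial time.
Hence they cannot be expected to give NP-hardness, and they do not answer the second question for general quasi-polynomial running times.

Our main result is that approximating the smallest decision tree within $n^{1-\eps}$ is NP-hard for every $\eps>0$ (Theorem~\ref{thm:main}).
The factor $n$ is trivial, so the exponent is optimal.
The result holds even if the small tree is a decision list, $D=2$, and $\delta$ is a constant that depends only on~$\eps$.

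The proof has two parts.
In the first, we turn a formula into a monotone circuit that accepts a very small set of inputs if the formula is satisfiable, and only very large sets otherwise (Theorem~\ref{thm:circuit}).
For monotone circuits, the best NP-hardness that we know of is the almost polynomial factor of Dinur and Safra~\cite{DS04}.
Umans~\cite{Uma99} obtained polynomial factors for monotone functions given by nondeterministic circuits, which would not suffice here.
Our circuit decodes a Parvaresh--Vardy code~\cite{PV05,GUV09} one bit at a time, in the manner of Goldreich and Levin~\cite{GL89}, and stores only fingerprints of the candidates.
To deal with collisions, we take a conjunction over a family of hash functions, an idea that Marx~\cite{Mar13} used in the parameterized setting.

In the second part, we compose the circuit with itself, as in~\cite{ABMP01}, and turn it into a data set (Theorem~\ref{thm:gap}).
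A decision list classifies the data by going through the true gates from the bottom up.
A tree that skips a gate has to repeat its work in many branches.
We prove this with an adversary that resembles the pebbling arguments for tree-like resolution~\cite{BIW04}.
The main difficulty is that the adversary may use hardly more examples than the number of leaves it forces.

In Section~\ref{sec:extensions} we show that a polynomial-time proper learner exists if and only if NP${}={}$RP.
Moreover, quasi-polynomial time does not suffice for polynomial-size output unless NP has randomized quasi-polynomial-time algorithms (Theorem~\ref{thm:pac}).
We then transfer the factor $n^{1-\eps}$ to both ensemble problems of~\cite{KKSS23} for every fixed number of trees (Theorem~\ref{thm:ensembles}), and determine how much a small $\delta$ helps (Theorem~\ref{thm:delta}).
Open questions are collected in Section~\ref{sec:outlook}.

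\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$ and mostly follow the terminology of~\cite{KKSS23}.
A \emph{training data set} $(E,\lambda)$ consists of a set $E\subseteq\mathbb{R}^d$ of $n$ \emph{examples} and their classes $\lambda\colon E\to\{\blue,\red\}$.
The $d$ coordinates are the \emph{features}, and each takes at most $D$ values.
In a \emph{decision tree}, each inner node, or \emph{cut}, compares one feature with a threshold, and each leaf carries a class.
The tree \emph{classifies} $(E,\lambda)$ if each example reaches a leaf of its own class.
Its \emph{size} is the number of cuts, which is the number of leaves minus one.
A \emph{decision list} is a decision tree in which each cut has a leaf as a child.
Splitting until all examples are separated yields a tree with $n$ leaves.

A \emph{tree ensemble} is a multiset of decision trees.
It classifies by majority vote, with ties going to $\blue$.
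We study the following problem.

\begin{quote}
\textsc{Minimum Tree Ensemble Size} (\MTES)\\
\emph{Instance:} A training data set $(E,\lambda)$ and a number $\ell$.\\
\emph{Task:} Find an ensemble of $\ell$ trees that classifies $(E,\lambda)$ and minimizes the sum of the tree sizes.
\end{quote}
In \textsc{Minimax Tree Ensemble Size} (\MMTES), the largest tree size is minimized instead.
For $\ell=1$ both problems are \textsc{Minimum Decision Tree Size} (\DTS).

All data sets that we construct have features with values in $\{0,1\}$.
We identify a vector in $\{0,1\}^d$ with the set of features in which it has value~1.
After removing redundant cuts, each cut has a \emph{0-child} and a \emph{1-child}, and no root-leaf path tests a feature twice.
We always assume that trees have this form.

A \emph{monotone circuit} $C$ is a sequence of $|C|$ gates, one of which is the \emph{output}.
The first $\nu$ gates are the \emph{input gates}.
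Every other gate is an AND gate or an OR gate with one or two earlier gates as \emph{predecessors}.
A gate is \emph{true} or \emph{false under} $I\subseteq[\nu]$ according to its value when exactly the input gates in $I$ are true.
The circuit \emph{accepts} $I$ if the output is true under~$I$.
Note that all gates are false under the empty set.

We reduce from \textsc{3SAT}.
Throughout, $t\ge2$ is a fixed integer, and the asymptotic notation hides factors that depend on~$t$.
By adding unused variables, we may assume that the given formula $\varphi$ has $N$ variables and at most $N$ clauses, and that $N$ is sufficiently large in terms of~$t$.

\section{Small Solutions of Monotone Circuits}\label{sec:circuits}

This section creates the gap on which all of our lower bounds rest.

\begin{theorem}\label{thm:circuit}
Given $\varphi$, one can compute in polynomial time an integer $L\ge N$ and a monotone circuit $C$ with $\nu=L^{1+1/t}$ input gates and $|C|\le L^9$ such that the following holds.
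\begin{enumerate}
\item[(i)] If $\varphi$ is satisfiable, then $C$ accepts a set of size at most $L^{2/t}$.
\item[(ii)] If $\varphi$ is unsatisfiable, then $C$ accepts no set of size less than $L$.
\end{enumerate}
\end{theorem}

The input gates will be the symbols of a code.
The intended input set consists of all symbols in the encodings of all prefixes of a satisfying assignment.
A small set contains the encodings of only few strings, so these strings can be found by extending prefixes bit by bit.
The circuit cannot have a gate for each prefix, but it can have a gate for each short fingerprint.
Colliding fingerprints can only make more gates true.
Hence we may try many fingerprint functions and require that all of them lead to acceptance.

We first describe the code.
Let $u$ be the smallest power of two with $u\ge tN$, and put
\[
h=u^t,\qquad q=uh,\qquad L=h^t,\qquad \nu=q^t=L^{1+1/t}.
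\]
Let $\pi\in\F_q[\xi]$ be an irreducible polynomial of degree~$N$.
In characteristic two, the fields that we use and the polynomial $\pi$ can be constructed deterministically in polynomial time~\cite{Sho90}.
For $x\in\F_2^N$, let $f_x=\sum_{i=1}^N x_i\xi^{i-1}$, and let $f_{x,j}$ be the remainder of $(f_x)^{h^j}$ modulo~$\pi$.
For $\alpha\in\F_q$, define
\[
\Gamma_\alpha(x)=\bigl(f_{x,0}(\alpha),\dots,f_{x,t-1}(\alpha)\bigr)\in\F_q^t .
\]
Since $h$ is a power of two, $\Gamma_\alpha$ is \emph{additive}, that is, $\Gamma_\alpha(x+x')=\Gamma_\alpha(x)+\Gamma_\alpha(x')$.
The next lemma is a simple case of the analysis of Guruswami, Umans, and Vadhan~\cite{GUV09}.
We include their argument.

\begin{lemma}\label{lem:code}
Let $J\subseteq\F_q^t$ with $|J|<L$.
Then fewer than $L$ vectors $x\in\F_2^N$ satisfy $\Gamma_\alpha(x)\in J$ for all $\alpha\in\F_q$.
\end{lemma}

\begin{proof}
The polynomials over $\F_q$ in $t$ variables that have degree less than $h$ in each variable form a space of dimension~$L$.
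Thus some nonzero polynomial $Q$ in this space vanishes on~$J$.
Let $x$ be as in the statement.
The polynomial $Q(f_{x,0},\dots,f_{x,t-1})\in\F_q[\xi]$ has degree at most $t(h-1)(N-1)<q$ and vanishes on $\F_q$, so it is zero.
Hence, in the field $\F_q[\xi]/(\pi)$, the element $f_x$ is a root of $Q(Y,Y^h,\dots,Y^{h^{t-1}})$.
This polynomial in $Y$ has degree less than $L$.
It is nonzero because distinct monomials of $Q$ yield distinct powers of~$Y$.
Finally, distinct vectors $x$ yield distinct field elements~$f_x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
Let $e_i$ be the $i$th unit vector of $\F_2^N$.
Let $x_{\le i}$ be obtained from $x$ by setting all coordinates after the $i$th to zero.

\emph{Construction:}
There is one input gate for each element of $\F_q^t$.
A \emph{test} is an additive map $\tau\colon\F_2^N\to V_\tau$, together with an input gate or a Boolean constant $\pass(i,\tau,r)$ for each $i\in[N]$ and $r\in V_\tau$.
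We use two kinds of tests.
\begin{itemize}
\item For each $\alpha\in\F_q$, there is the test $\tau=\Gamma_\alpha$ with $V_\tau=\F_q^t$.
Here $\pass(i,\tau,r)$ is the input gate~$r$.
\item For each clause, there is the test $\tau$ that projects to the variables of this clause.
Here $\pass(i,\tau,r)$ is false if $i=N$ and $r$ falsifies the clause, and it is true otherwise.
\end{itemize}
Let $\mathbb{K}$ be the field with $L^3$ elements.
Each $\beta\in\mathbb{K}$ defines an additive \emph{fingerprint} $\rho_\beta(x)=\sum_{i=1}^N x_i\beta^{i-1}$.

For all $\beta,y\in\mathbb{K}$, all $0\le i\le N$, all tests $\tau$, and all $r\in V_\tau$, we introduce gates $R_\beta(i,y,\tau,r)$ and $A_\beta(i,y)$.
We let $R_\beta(0,y,\tau,r)$ be true if $y=0$ and $r=0$, and false otherwise.
The remaining gates are
\begin{align*}
A_\beta(i,y)&=\bigwedge_{\tau}\ \bigvee_{r\in V_\tau}R_\beta(i,y,\tau,r) &&(i\ge0),\\
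R_\beta(i,y,\tau,r)&=\pass(i,\tau,r)\wedge\bigvee_{b\in\F_2}\bigl(A_\beta(i-1,y_b)\wedge R_\beta(i-1,y_b,\tau,r_b)\bigr) &&(i\ge1),
\end{align*}
where $y_b=y-b\rho_\beta(e_i)$ and $r_b=r-b\tau(e_i)$.
The output is $\bigwedge_{\beta}\bigvee_{y}A_\beta(N,y)$.

We have $Nq\le u^{t+2}\le L^{2/t}\le L$ and $\nu\le L^{3/2}$.
Written with two predecessors per gate, the circuit thus has $\Oh(L^6Nq\nu)=\Oh(L^{8.5})$ gates, which is at most~$L^9$.

\emph{Correctness:}
For (i), let $x$ satisfy $\varphi$ and let $J=\{\Gamma_\alpha(x_{\le i})\mid\alpha\in\F_q,\ i\in[N]\}$.
Then $|J|\le Nq\le L^{2/t}$.
By induction on $i$, choosing $b=x_i$, all gates $R_\beta(i,\rho_\beta(x_{\le i}),\tau,\tau(x_{\le i}))$ and $A_\beta(i,\rho_\beta(x_{\le i}))$ are true under~$J$.
Hence $J$ is accepted.

For (ii), suppose that a set $J$ with $|J|<L$ is accepted.
All truth values below refer to~$J$.
Let $P_i$ be the set of vectors $p=p_{\le i}$ such that $\pass(j,\tau,\tau(p_{\le j}))$ is true for all $j\in[i]$ and all tests~$\tau$.
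Then $P_0=\{0\}$, and $|P_i|<L$ for $i\ge1$ by Lemma~\ref{lem:code}.
Thus the set
\[
U=\{p+be_i\mid i\in[N],\ p\in P_{i-1},\ b\in\F_2\}
\]
has at most $2NL$ elements.
Two distinct vectors have the same fingerprint for fewer than $N$ values of~$\beta$.
Since $N\binom{2NL}{2}<2N^3L^2\le L^3$, we can fix $\beta$ such that $\rho_\beta$ is injective on~$U$.

We show the following by induction on~$i$.
\begin{quote}
If $A_\beta(i,y)$ is true, then there is $p\in P_i$ such that $\rho_\beta(p)=y$ and every true gate $R_\beta(i,y,\tau,r)$ has $r=\tau(p)$.
\end{quote}
For $i=0$, take $p=0$.
Let $i\ge1$ and consider any true gate $R_\beta(i,y,\tau,r)$.
By its definition and the induction hypothesis, there are $b\in\F_2$ and $p'\in P_{i-1}$ with $\rho_\beta(p')=y_b$ and $\tau(p')=r_b$.
So $p=p'+be_i\in U$ satisfies $\rho_\beta(p)=y$ and $\tau(p)=r$, and $\pass(i,\tau,\tau(p))$ is true.
As $\rho_\beta$ is injective on $U$, we obtain the same vector $p$ for all $\tau$ and $r$ for which $R_\beta(i,y,\tau,r)$ is true.
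Since $A_\beta(i,y)$ is true, there is such an $r$ for every test~$\tau$.
Hence $p\in P_i$, which completes the induction.

Because $J$ is accepted, some gate $A_\beta(N,y)$ is true.
Thus $P_N$ is nonempty, and its elements satisfy every clause of~$\varphi$.

It remains to remove the constants, which we do by propagating them.
If the output becomes the constant true, then $\varphi$ is satisfiable by (ii), and we return the OR of all input gates instead.
If it becomes the constant false, then $\varphi$ is unsatisfiable by (i), and we return the AND of all $\nu\ge L$ input gates.
\end{proof}

\section{A Tight Lower Bound for Decision Trees}\label{sec:trees}

We now prove our main theorem.

\begin{theorem}\label{thm:main}
For every fixed $0<\eps<1/2$, it is NP-hard to distinguish training data sets that are classified by a decision list of size at most $n^{\eps}$ from those that are classified by no decision tree of size less than $n^{1-\eps}$.
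This holds even if $D=2$ and $\delta\le 30/\eps+18$.
In particular, approximating \DTS\ within a factor of $n^{1-\eps}$ is NP-hard for every $\eps>0$.
\end{theorem}

We derive it from the following more explicit statement.

\begin{theorem}\label{thm:gap}
Given $\varphi$, one can compute in polynomial time an integer $\Lambda\ge N$ and a training data set $(E,\lambda)$ with binary features, $\delta\le6t$, and $n,d\le\Lambda^{t+3}$ such that the following holds.
\begin{enumerate}
\item[(i)] If $\varphi$ is satisfiable, then a decision list with at most $\Lambda^4$ leaves classifies $(E,\lambda)$.
\item[(ii)] If $\varphi$ is unsatisfiable, then every decision tree that classifies $(E,\lambda)$ has more than $\Lambda^{t-2}$ leaves.
\end{enumerate}
\end{theorem}

\subsection{The Training Data Set}

\emph{Construction:}
Take $C$, $L$, and $\nu$ from Theorem~\ref{thm:circuit}, and put
\[
m=10t,\qquad B=mt,\qquad K=\Bigl\lfloor\frac{L-1}{t}\Bigr\rfloor,\qquad M=K^{m+1},\qquad \Lambda=L^m .
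\]
An \emph{address} is a word $v$ over $[\nu]$ of length $|v|\le B$.
For each address $v$, take a copy $C_v$ of $C$, and denote its output by~$o_v$.
If $|v|<B$, we turn the $i$th input gate of $C_v$ into an OR gate whose only predecessor is $o_{vi}$.
If $|v|=B$, we regard the input gates of $C_v$ as AND gates without predecessors.
The output of the copy at the empty address is the \emph{top gate}.
We order all gates so that copies with longer addresses come first and each copy is ordered like~$C$.
Then every gate comes after its predecessors.
For $I\subseteq[\nu]$, we call a gate of $C_v$ true or false under $I$ if the corresponding gate of $C$ is.
Thus truth values always refer to a single copy.

For each gate $g$, each class $\sigma$, and each \emph{index} $b\in[2t^2M]$, we introduce a binary feature $(g,\sigma,b)$.
We call it a feature \emph{of $g$} and say that it \emph{suggests}~$\sigma$.
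Let $X$ be a set of features.
\begin{itemize}
\item A gate \emph{occurs} in $X$ if $X$ contains one of its features.
\item An AND gate is \emph{excused} in $X$ if at least one of its predecessors occurs in~$X$.
An OR gate is \emph{excused} in $X$ if all of its predecessors occur in~$X$.
\item The set $X$ \emph{fits} the class $\sigma$ if the top gate occurs in $X$ and each feature in $X$ whose gate is not excused suggests~$\sigma$.
\end{itemize}
The first gate that occurs in $X$ is never excused.
Hence a set fits at most one class.

We use only some of the fitting sets as examples.
Let $\pre(v)$ be the set of nonempty prefixes of the address $v$, including $v$ itself if it is nonempty.
Let $\pre(X)$ be the union of the sets $\pre(v)$ over all $v$ such that a gate of $C_v$ occurs in~$X$.
The \emph{weight} of $X$ is
\[
\wt(X)=m\,|X|+|\pre(X)| .
\]
Note that $\wt(X)<B$ implies $|X|<t$.
Now consider all sets
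\begin{equation}\label{eq:example}
X\cup\{(g,\sigma,b)\mid g\in G\},
\end{equation}
where $\wt(X)<B$, $G$ is a set of predecessors of gates that occur in $X$, $\sigma$ is a class, and $b$ is an index.
Each such set that fits $\sigma$ is an example of class~$\sigma$.
This defines $(E,\lambda)$.

\emph{Intuition:}
A feature of $g$ with value~1 reports that $g$ is false.
Its suggestion is correct unless the report is explained by reports about the predecessors of~$g$.
So the suggestion can be trusted once suitable predecessors have been checked.
A tree that tests the features of $g$ too early has to check the predecessors separately in $M$ branches.
If $\varphi$ is unsatisfiable, the only way to avoid this is to work through about $L$ copies on the next level.
Up to lower-order terms, the weight counts the digits in base $L$ that are needed to describe~$X$.
We will see that each such digit also costs the tree a factor of about~$L$.

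\begin{lemma}\label{lem:size}
We have $\delta\le6t$ and $n,d\le\Lambda^{t+3}$, and $(E,\lambda)$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Each example contains fewer than $3t$ features, so $\delta\le6t$.
By the choice of the parameters,
\[
\nu^m=L^{m+10}\le\Lambda^{3/2}\qquad\text{and}\qquad\nu^B=\Lambda^{t+1}.
\]
Each copy has $4t^2M|C|=\Oh(\nu^m)$ features, and there are $\Oh(\nu^B)$ copies.
Thus $d=\Oh(\Lambda^{t+5/2})$.

Next, count the sets $X$ with $|X|=j$ and $|\pre(X)|=k$, where $mj+k<B$.
The set $\pre(X)$ arises by $k$ times appending a letter to the empty word or to a word already chosen.
This gives at most $(B\nu)^k$ possibilities.
Each feature in $X$ then belongs to one of $k+1$ copies.
So there are $\Oh(\nu^{k+mj})$ such sets, and $\Oh(\nu^B)$ sets of weight less than $B$ in total.
For each of them there are $\Oh(M)$ choices of $G$, $\sigma$, and $b$ in~\eqref{eq:example}.
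Thus $n=\Oh(\Lambda^{t+5/2})$.
To compute the examples, we enumerate all sets of fewer than $t$ features and all these choices.
\end{proof}

\begin{lemma}\label{lem:yes}
If $\varphi$ is satisfiable, then a decision list with at most $\Lambda^4$ leaves classifies $(E,\lambda)$.
\end{lemma}

\begin{proof}
Let $C$ accept $I$, where $|I|\le L^{2/t}$.
Consider the copies $C_v$ whose address uses only letters from $I$, and let $H$ be the set of their gates that are true under~$I$.
Then $H$ contains the top gate, all predecessors of each AND gate in $H$, and at least one predecessor of each OR gate in~$H$.

The list tests all features of all gates in $H$, in the order of the gates.
At the first feature with value~1, it outputs the class that this feature suggests.
Its last leaf is labeled arbitrarily.
For each example some tested feature has value~1, because the top gate occurs.
Let $g$ be the gate of the first such feature.
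If $g$ were excused, then one of its predecessors in $H$ would occur, and the list would have stopped earlier.
Hence $g$ is not excused, and the output is correct.

The list uses at most $(B+1)L^{2B/t}=\Oh(\Lambda^2)$ copies with $\Oh(\Lambda^{3/2})$ features each.
So it has $\Oh(\Lambda^{7/2})$ leaves.
\end{proof}

\subsection{Unsatisfiable Formulas Require Large Trees}

In this subsection, assume that $\varphi$ is unsatisfiable, and let $T$ be a decision tree that classifies $(E,\lambda)$.
Every set of features, whether it is an example or not, follows a root-leaf path in~$T$ and \emph{reaches} the nodes on this path.
For a node $z$, let $Z(z)$ be the set of features that the path from the root to $z$ has tested and found to be~0.

Let $j\ge1$.
A gate is \emph{$j$-light at $z$} if at most $jM$ of its features lie in $Z(z)$.
We define \emph{safe} gates recursively, starting with the longest addresses.
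A gate $g$ of $C_v$ is \emph{$j$-safe at $z$} if there is a set $I\subseteq[\nu]$ with $|I|\le jK$, called a \emph{certificate}, such that
\begin{enumerate}
\item[(S1)] $g$ is false under $I$,
\item[(S2)] every gate of $C_v$ up to and including $g$ that is false under $I$ is $j$-light at $z$, and
\item[(S3)] if $|v|<B$, then $o_{vi}$ is $j$-safe at $z$ for all $i\in[\nu]\setminus I$.
\end{enumerate}
The following facts are immediate, using induction on the addresses for the first and the last.

\begin{observation}\label{obs:safe}
A gate that is $j$-safe at $z$ is $j'$-safe at $z'$ whenever $j'\ge j$ and $Z(z')\subseteq Z(z)$.
A gate that is $j$-safe at $z$ is $j$-light at~$z$.
At the root of $T$, every gate is $1$-safe, with the empty certificate.
\end{observation}

We first show that the tree cannot stop while the relevant gates are safe.

\begin{lemma}\label{lem:leaf}
Let $X$ be a set of features with $\wt(X)<B$ in which the top gate occurs, and let $z$ be the leaf reached by~$X$.
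Then some gate that occurs in $X$ is not $t$-safe at~$z$.
\end{lemma}

\begin{proof}
Suppose that all of them are.
Let $g$ be a gate of $C_v$ that occurs in $X$, and let $I$ be its certificate.
Note that $|v|\le\wt(X)<B$.
If $g$ is the $i$th input gate of $C_v$, then $i\notin I$, and we select~$o_{vi}$.
Otherwise, we select all predecessors of $g$ that are false under~$I$.
By (S1), this is at least one predecessor for an AND gate, and all predecessors for an OR gate.
Let $G$ be the set of all selected gates.

We have $|G|<2t$, and all gates in $G$ are $t$-light at $z$ by (S2) and (S3).
So fewer than $2t^2M$ features of gates in $G$ lie in $Z(z)$.
Choose an index $b$ that none of these features uses.
For each class $\sigma$, put
\[
X_\sigma=X\cup\{(g,\sigma,b)\mid g\in G\}.
\]
Since $X_\sigma$ contains $X$ and is disjoint from $Z(z)$, it reaches~$z$.
Every gate that occurs in $X$ is excused in $X_\sigma$, and all added features suggest~$\sigma$.
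Thus $X_\sigma$ is an example of class~$\sigma$.
So examples of both classes reach the leaf $z$, a contradiction.
\end{proof}

Call a pair $(z,X)$ \emph{good} if $X$ reaches $z$, the top gate occurs in $X$, and every gate that occurs in $X$ is $|X|$-safe at~$z$.

\begin{lemma}\label{lem:count}
If $(z,X)$ is good, then the subtree of $T$ rooted at $z$ has at least $K^{B-\wt(X)}$ leaves.
\end{lemma}

\begin{proof}
By induction, we may assume that the statement holds for all good pairs whose node is a proper descendant of~$z$.
It is trivial if $\wt(X)\ge B$.
So let $\wt(X)<B$, and put $j=|X|$.
Then $j+1\le t$.

\emph{Step 1: The side branches.}
Follow the path of $X$ from $z$ downwards.
By Lemma~\ref{lem:leaf} and Observation~\ref{obs:safe}, there is a first node $z'$ at which some gate $g_0$ that occurs in $X$ is not $(j+1)$-safe.
Call a gate \emph{lost} if it is $j$-safe at $z$ but not $(j+1)$-safe at~$z'$.
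In particular, $g_0$ is lost.

Let $W$ be the set of nodes on the path from $z$ to $z'$, excluding $z'$, at which the path continues to the 0-child.
For $w\in W$, let $f_w$ be the feature tested at $w$, and let $w^+$ be the 1-child of~$w$.
The subtrees rooted at the nodes $w^+$ are pairwise disjoint, and
\[
Z(w^+)=Z(w)\subseteq Z(z')=Z(z)\cup\{f_{w'}\mid w'\in W\}.
\]
We have $f_w\notin X$, and $X\cup\{f_w\}$ reaches~$w^+$.
By the choice of $z'$, all gates that occur in $X$ are $(j+1)$-safe at $w$, and hence at~$w^+$.
Therefore,
\begin{equation}\label{eq:good}
(w^+,X\cup\{f_w\})\text{ is good if the gate of $f_w$ is $(j+1)$-safe at $w^+$.}
\end{equation}

For an address $v$, consider those $w\in W$ for which the address of the gate of $f_w$ starts with~$v$.
Let $\off(v)$ be the total number of leaves in the subtrees rooted at their children~$w^+$.
Then $\off(v)\ge\sum_{i}\off(vi)$ if $|v|<B$.
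Furthermore, put
\[
\omega(v)=mj+|\pre(X)\cup\pre(v)| .
\]
Then $\omega(vi)\le\omega(v)+1$.
If $f_w$ is a feature of a gate of $C_v$, then $\wt(X\cup\{f_w\})=\omega(v)+m$.

For each lost gate $g$, say of $C_v$, fix a certificate $I_g$ for its $j$-safety at~$z$.
Let $J_g$ be the set of all $i\notin I_g$ such that $o_{vi}$ is lost.
If $|v|=B$, we put $J_g=\emptyset$.

\emph{Step 2: Branching within a copy.}
Let $g$ be a lost gate of $C_v$ such that $|J_g|\le K$ and $g$ is false under $I'=I_g\cup J_g$.
We claim that
\begin{equation}\label{eq:off}
\off(v)\ge K^{B+1-\omega(v)} .
\end{equation}
We have $|I'|\le(j+1)K$.
If $|v|<B$ and $i\notin I'$, then $o_{vi}$ is $j$-safe at $z$ and not lost, so it is $(j+1)$-safe at~$z'$.
Thus $I'$ satisfies (S1) and (S3) for $g$, $j+1$, and~$z'$.
Since $g$ is lost, (S2) fails.
Let $g'$ be the first gate of $C_v$ that is false under $I'$ and not $(j+1)$-light at~$z'$.
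It does not come after $g$, and by monotonicity it is false under~$I_g$.
Hence $g'$ is $j$-light at $z$, and so more than $M$ nodes in $W$ test a feature of~$g'$.

Let $w$ be one of the first $M$ of these nodes.
Then $g'$ is $(j+1)$-light at~$w^+$.
All earlier gates of $C_v$ that are false under $I'$ are $(j+1)$-light at $z'$, and thus at~$w^+$.
Condition (S3) carries over from $z'$ to $w^+$ by Observation~\ref{obs:safe}.
So $I'$ certifies that $g'$ is $(j+1)$-safe at~$w^+$.
By \eqref{eq:good} and the induction hypothesis, the subtree rooted at $w^+$ has at least $K^{B-\omega(v)-m}$ leaves.
Summing over the $M=K^{m+1}$ nodes $w$ gives~\eqref{eq:off}.

\emph{Step 3: Descending through the copies.}
We claim that \eqref{eq:off} holds whenever the output $g=o_v$ is lost.
We prove this for longer addresses first.
If $|J_g|\le K$, then $|I_g\cup J_g|\le tK<L$.
By Theorem~\ref{thm:circuit}(ii), the output is false under this set, and Step~2 applies.
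Otherwise $|J_g|>K$, and hence $|v|<B$.
Applying the claim to the addresses $vi$ with $i\in J_g$ gives
\[
\off(v)\ge\sum_{i\in J_g}K^{B+1-\omega(vi)}\ge K\cdot K^{B-\omega(v)} .
\]

\emph{Step 4: Conclusion.}
Let $C_v$ be the copy that contains~$g_0$.
Since $g_0$ occurs in $X$, we have $\omega(v)=\wt(X)$.
If $J_{g_0}=\emptyset$, then Step~2 applies to $g_0$ and gives $\off(v)\ge K^{B+1-\wt(X)}$.
Otherwise, take $i\in J_{g_0}$.
Then Step~3 gives $\off(vi)\ge K^{B+1-\omega(vi)}\ge K^{B-\wt(X)}$.
In both cases, all counted leaves lie below~$z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
By Lemmas~\ref{lem:size} and~\ref{lem:yes}, only (ii) remains.
Let $X$ consist of one feature of the top gate.
Then $\wt(X)=m$, and by Observation~\ref{obs:safe} the root of $T$ and $X$ form a good pair.
By Lemma~\ref{lem:count}, $T$ has at least $K^{B-m}=\Omega(\Lambda^{t-1})$ leaves, which is more than $\Lambda^{t-2}$.
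\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:gap} with $t=\lceil5/\eps\rceil+2$.
If $n\le\Lambda^{t-2}$, then the trivial tree shows that $\varphi$ is satisfiable, and we output a data set with a single example.
Otherwise $\Lambda^{t-2}<n\le\Lambda^{t+3}$.
Then $\Lambda^4\le n^{4/(t-2)}\le n^{\eps}$ and $\Lambda^{t-2}\ge n^{1-5/(t+3)}\ge n^{1-\eps}$, as required.
The statement on approximation follows by using the gap for $\eps/3$.
\end{proof}

\section{Extensions}\label{sec:extensions}

We now apply Theorem~\ref{thm:gap} to learning, to ensembles, and to data with small~$\delta$.

\subsection{Proper Learning}

A \emph{proper learner} receives $d$, $s$, and $\eta>0$.
It may draw examples from an unknown distribution on $\{0,1\}^d$, labeled by an unknown decision tree of size at most~$s$.
With probability at least $2/3$, it has to output a decision tree, of any size, whose error under the distribution is at most~$\eta$.

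The output of a learner may be larger than $d$, so we first make $d$ small compared with~$n$.
For this we use a standard product construction~\cite{HJLT96,Sie08}.
The \emph{product} of two data sets with example sets $E_1$ and $E_2$ has the examples $E_1\times E_2$.
A pair is $\blue$ if its two parts have the same class, and $\red$ otherwise.
Let $\lv(E)$ be the smallest number of leaves of a tree that classifies~$E$.

\begin{lemma}\label{lem:product}
For nonempty $E_1$ and $E_2$, we have $\lv(E_1\times E_2)=\lv(E_1)\cdot\lv(E_2)$.
\end{lemma}

\begin{proof}
For the upper bound, attach a tree for $E_2$ to each leaf of a tree for $E_1$ and relabel the leaves.
For the lower bound, we use induction on $|E_1|+|E_2|$ and consider a smallest tree for the product.
If it is a leaf, then each $E_i$ contains only one class, and we are done.
Otherwise its root splits one factor, say $E_1$, into nonempty sets $E_1'$ and $E_1''$.
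The tree then has at least $(\lv(E_1')+\lv(E_1''))\cdot\lv(E_2)\ge\lv(E_1)\cdot\lv(E_2)$ leaves.
\end{proof}

\begin{theorem}\label{thm:pac}
There is a proper learner with running time polynomial in $sd/\eta$ if and only if NP${}={}$RP.
If there is a proper learner whose running time is quasi-polynomial and whose output size is polynomial in $sd/\eta$, then \textsc{3SAT} has a randomized quasi-polynomial-time algorithm.
\end{theorem}

\begin{proof}
If NP${}={}$RP, then a tree of size at most $s$ that classifies a sample can be found in randomized polynomial time.
This yields a learner by Occam's razor~\cite{BEHW87}.

Conversely, take a learner whose output has size at most $(sd/\eta)^c$ for an integer~$c\ge1$.
Apply Theorem~\ref{thm:gap} with $t=14c+3$.
Let $E^*$ be the product of $t+3$ copies of the resulting data set, and put $\Delta=\Lambda^{t+3}$.
Then $E^*$ has at most $\Delta^{t+3}$ examples and at most $(t+3)\Delta\le\Delta^2$ features.
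By Lemma~\ref{lem:product}, we have $\lv(E^*)\le\Delta^4$ if $\varphi$ is satisfiable, and $\lv(E^*)>\Delta^{t-2}$ otherwise.

Run the learner on the uniform distribution over $E^*$ with $s=\Delta^4$ and $\eta=\Delta^{-8}$, and reject if it exceeds its time bound.
Correct each misclassified example of $E^*$ by replacing its leaf with a path of at most $\Delta^2$ cuts that isolates it, as in~\cite{BP92}.
Accept if the corrected tree has at most $\Delta^{t-2}$ leaves.

We never accept an unsatisfiable formula.
If $\varphi$ is satisfiable, then with probability at least $2/3$ the number of leaves is at most
\[
1+\Delta^{14c}+\Delta^{-8}\cdot\Delta^{t+3}\cdot\Delta^2=1+2\Delta^{t-3}\le\Delta^{t-2}.
\]
Since $\Delta$ is polynomial in $N$, both statements follow.
\end{proof}

\subsection{Tree Ensembles}

We use two conversions.
A decision tree becomes an equivalent ensemble of $\ell$ trees if we add $\lfloor\ell/2\rfloor$ red and $\lceil\ell/2\rceil-1$ blue trees of size zero.
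Conversely, an ensemble of $\ell$ trees with at most $k$ leaves each can be turned into an equivalent tree with at most $k^\ell$ leaves by attaching the trees to one another~\cite{VS20,KKSS23}.

\begin{theorem}\label{thm:ensembles}
Fix $\ell\ge1$ and one of the problems \MTES\ and \MMTES, and let $\mathrm{OPT}$ denote the optimal value.
\begin{enumerate}
\item[(i)] Unless P${}={}$NP, there is no constant $c$ such that a solution of value at most $\mathrm{OPT}^c$ can be found in polynomial time.
\item[(ii)] Unless NP${}={}$RP, there is no $\eps>0$ such that a solution of value at most $n^{1-\eps}\cdot\mathrm{OPT}$ can be found in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), let $c$ be a positive integer and apply Theorem~\ref{thm:gap} with $t=4c\ell+2$.
If $\varphi$ is satisfiable, then $\mathrm{OPT}<\Lambda^4$, and each returned tree has at most $\Lambda^{4c}$ leaves.
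Any such solution converts to one tree with at most $\Lambda^{t-2}$ leaves.
Hence none exists if $\varphi$ is unsatisfiable.

For (ii), we turn the algorithm into a proper learner.
Draw $n$ examples and run the algorithm on them.
Since $\mathrm{OPT}\le s$, the returned ensemble can be described with $b=\Oh(\ell sn^{1-\eps}\log(2d))$ bits.
The probability that some such ensemble classifies the sample but has error more than $\eta$ is at most $2^be^{-\eta n}$.
This is less than $1/3$ for some $n$ that is polynomial in $sd/\eta$.
We convert the ensemble to a single tree, which takes polynomial time for fixed $\ell$, and apply Theorem~\ref{thm:pac}.
\end{proof}

\subsection{Examples that Differ in Few Features}

In Theorem~\ref{thm:main}, the parameter $\delta$ grows with the gap.
This is necessary, and Theorem~\ref{thm:gap} gives the right rate.
The upper bound below rests on the view of feature selection as a hitting-set problem, which is also used in~\cite{OS21}.

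\begin{theorem}\label{thm:delta}
Let $s\ge1$ denote the size of a smallest decision tree that classifies the input.
A classifying tree of size at most $(\delta Ds)^{2\delta}$ can be computed in polynomial time.
For $D=2$ and every fixed bound $\delta\ge48$, computing one of size $\Oh(s^{\delta/24-1})$ is NP-hard.
\end{theorem}

\begin{proof}
Start with an empty set $F$ of features.
While two examples of different classes agree on $F$, add to $F$ all features in which they differ.
Each round adds a new feature that is tested by a fixed smallest tree, so in the end $|F|\le\delta s$.
Both classes are present, and thus any two examples differ in at most $2\delta$ features.
Hence the examples have at most $(\delta s(D-1)+1)^{2\delta}\le(\delta Ds)^{2\delta}$ different projections to~$F$.
The projection determines the class, so we can return a tree with one leaf per projection.

For the lower bound, apply Theorem~\ref{thm:gap} with $t=\lfloor\delta/6\rfloor$.
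If $\varphi$ is satisfiable, the algorithm returns a tree of size $\Oh(\Lambda^{\delta/6-4})=\Oh(\Lambda^{t-3})$.
Otherwise no such tree exists.
\end{proof}

\section{Outlook}\label{sec:outlook}

Several questions remain open.

First, Theorem~\ref{thm:ensembles} concerns a prescribed number of trees.
Our proof gives nothing against an algorithm that may return arbitrarily many trees, and it would be interesting to know whether the factor $n^{1-\eps}$ persists in that setting.
For fixed $\ell\ge2$, one may also try to replace the assumption in Theorem~\ref{thm:ensembles}(ii) by P${}\ne{}$NP.

Second, the proof of Theorem~\ref{thm:pac} uses an inverse-polynomial error.
It therefore does not subsume the hardness of weak learning shown in~\cite{KST24b}.
Is proper learning NP-hard already for constant error?

Finally, Theorem~\ref{thm:delta} determines the optimal exponent only up to a constant factor.
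Its exact value for small $\delta$ would show whether polynomial-time approximation can be a useful alternative to the exact algorithms of~\cite{KKSS23} on such data.

\end{document}
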